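# How to Staff When Batches Have Dependent Service Times or Arrive as Bursts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Staffing models for batch arrivals usually assume that the members of a batch have independent service times and arrive at one instant. We find the worst case when either assumption is dropped. The results are non-asymptotic, and they hold for any service distribution with finite mean and any increasing convex cost of waiting.

First, let independent batches contain at most $n$ customers, whose service times may be arbitrarily dependent. With $(c+1)n-1$ first-come-first-served servers, the expected cost per customer is at most that of an ordinary $c$-server queue with independent service times and $1/n$ of the traffic. Full batches with identical service times attain this cost with $cn$ servers, so the worst-case staffing level is determined to within one batch. For two other service disciplines we obtain the worst case exactly.

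Second, let bursts begin at Poisson epochs and let service times be independent and identically distributed. Shortening the gaps inside the bursts can only increase the steady-state cost. Hence simultaneous batches are the worst bursts. Neither result covers the probability of delay, which is not a convex cost.

## 1. Introduction

*Customers who arrive together tend to be alike.* Passengers from one cancelled flight share a problem, and tasks from one computing job share a data set. When one member of such a group needs a long service, the others often do too. Groups also seldom arrive at a single instant. A manager may know how large they are without knowing how their service times are related or how their arrivals are spaced.

Daw, Hampshire and Pender (2019) showed that batches change how a service should be staffed. For batches of size $n$ arriving at rate $\lambda$, their limits call for safety staffing of order $n\sqrt\lambda$ instead of $\sqrt{n\lambda}$. That analysis assumes independent service times and simultaneous arrivals. The authors simulate three forms of dependence within batches and leave the multi-server theory open. They also argue that rapid bursts may be treated as batches, by showing that burst durations vanish in two stylized models.

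This leaves a practical question. Is a staffing level computed from the batch model safe when these assumptions fail, and if not, how many servers are needed? We answer it for targets such as the mean wait, the mean wait beyond a deadline, or any other increasing convex function of the wait.

### 1.1. Contributions and Organization

The two assumptions turn out to play opposite roles.

i) *Dependence:* **Identical service times are the worst case, up to one batch of servers** (Theorem 1). For independent batches of at most $n$ customers, it suffices to staff an ordinary queue that receives $1/n$ of the traffic, add one server, and multiply by $n$. This holds for arbitrary arrival epochs. For the mean wait, the storage process of Daw et al. (2019) is the optimistic extreme, again up to one batch of servers (Proposition 3).

ii) *Timing:* **Simultaneous arrival is exactly the worst case** (Theorem 2). This holds for bursts at Poisson epochs with independent and identically distributed (i.i.d.) service times. Staffing for batches is therefore safe for bursts of any speed, including the clusters of a Hawkes process.

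Methodologically, both results begin from a complementarity property of the queue with i.i.d. service (Proposition 1). The first uses the expected cost of a small independent queue as a potential function for the large dependent one. The second is a rearrangement argument, in which the terms of unknown sign telescope over time.

Section 2 reviews the literature and Section 3 defines the models. Sections 4 and 5 treat dependence and bursts. Section 6 contrasts the extremes and gives explicit staffing formulas, and Section 7 concludes. The proofs are in the appendix.

## 2. Context and Literature Review

### 2.1. Batch Arrivals and Dependent Service

Building on Reed (2009), Daw et al. (2019) obtain a storage process as the large batch limit of the multi-server queue with i.i.d. service. Jin et al. (2026) study heavy-tailed batch sizes with exponential service and abandonment.

Dependence within batches is well understood when no customer waits. Daw, Fralix and Pender (2020) allow arbitrary dependence in the infinite server queue, and Pang and Whitt (2012) use infinite server limits to approximate its effect on finite systems. The explicit multi-server bounds of Li and Goldberg (2017) and Hong (2025) assume renewal arrivals and i.i.d. service. We know of no earlier non-asymptotic identification of the worst dependence for a multi-server queue with general service.

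### 2.2. Comparisons of Multi-Server Queues

The closest predecessor of Theorem 1 is the bound of Wolff (1977), under which a pooled queue does at least as well as a divided one; see also Smith and Whitt (1981) and Daley (1987). Those arguments reassign service times among customers, which requires them to be i.i.d. We remove this requirement inside batches, at the price of $n-1$ servers or a change of discipline.

Results showing that burstiness or dependence increases congestion generally rest on convexity properties of the queueing recursion (Rolski 1981, Meester and Shanthikumar 1993, Bäuerle 1997). The recursion for several servers with general service lacks these properties, and familiar variability comparisons can fail there (Whitt 1980). Theorem 2 holds in that setting.

We draw on three earlier ideas. Proposition 1 is in the spirit of the proof by Weber (1980) that the mean wait is convex in the number of servers. The two-group case of Lemma 1 is a known property of Monge matrices (Pferschy et al. 1994). The interpolation between Poisson intensities is standard (Last and Penrose 2018, Chapter 19). We prove each in the form that we need.

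## 3. Model and Preliminaries

Throughout, $G$ is a distribution on $[0,\infty)$ with finite positive mean. A *cost* is a nondecreasing convex function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$. We write $W\le_{\rm icx}W'$ if $\mathrm E\varphi(W)\le \mathrm E\varphi(W')$ for every cost.

The state of a first-come-first-served (FCFS) queue is the vector $x$ of times at which its servers become available. A customer with arrival time $a$ and service time $S$ starts at
$$\sigma=a\vee\min x, \tag{1}$$
and a smallest coordinate of $x$ is then replaced by $\sigma+S$. The customer's wait is $\sigma-a$. Induction on (1) gives the classical monotonicity property (Kiefer and Wolfowitz 1955):

**(M)** With the order of customers fixed, all start times and sorted states are nondecreasing in the initial state, the arrival times and the service times. They also do not decrease when a customer is inserted or a server is removed.

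**Batches.** Fix epochs $a_1\le\dots\le a_N$. Batch $i$ contains $B_i\le n$ customers with service times $S_{i1},\dots,S_{iB_i}$, listed in order of service. Different batches are independent. Within a batch we assume only that
$$\mathrm E\sum_{j\le B_i}\mathbf 1\{S_{ij}\in\cdot\}=np_i\,G(\cdot),\qquad p_i=\mathrm EB_i/n. \tag{2}$$
Thus a typical customer has service distribution $G$, but the service times may depend on one another, on their positions and on $B_i$. Random epochs independent of the batches are covered by conditioning.

The *reference queue* has $c$ FCFS servers and i.i.d. service times with distribution $G$. At each epoch $a_i$, independently, it receives one customer with probability $p_i$.

Besides FCFS we consider two disciplines for batches.

- Under *simultaneous start* (Green 1980), batches start in order, each as soon as there is an idle server for every member.
- Under the *distinct-server rule*, the $k$th member of a batch joins the server that had the $k$th smallest availability time before that batch. This is the rule of the MDS queue in coded storage (Shah et al. 2014).

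**Bursts.** A *shape* is a finite list of lags $d=(d_1,\dots,d_B)$ with $0=d_1\le\dots\le d_B$. A burst of shape $d$ at epoch $t$ brings customers at the times $t+d_j$. A shape $d'$ of the same size is a *compression* of $d$ if $d'_{j+1}-d'_j\le d_{j+1}-d_j$ for all $j$. A batch is a compression of every shape of its size.

**Steady state.** Suppose that i.i.d. batches or bursts with $\mathrm EB<\infty$ occur at Poisson epochs of rate $\lambda$ on $\mathbb R$. The customer arrival rate is $\Lambda=\lambda \mathrm EB$. A customer's stationary FCFS wait is the supremum of its waits over all finite sets of customers containing it, each set served from an empty system. By (M), this is the minimal stationary solution of Loynes (1962). We write $W$ for the stationary wait of a typical customer, and we allow infinite values.

## 4. Staffing for Dependent Batches: From a Large Queue to a Small One

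### 4.1. Scaffolding from the Queue with Independent Service

Consider a $c$-server FCFS queue with i.i.d. service times. Let $J(x;\mathbf a)$ be the expected total cost of a finite multiset $\mathbf a$ of arrivals, starting from state $x$. This function need not be convex: one customer arriving at time zero waits $(\min x)^+$. However, its sources of congestion reinforce one another.

**Proposition 1.** *For every cost:*

*(a) $J(x;\mathbf a)$ is symmetric, nondecreasing and supermodular in $x$;*

*(b) if $\mathbf a\subseteq\mathbf a'$, then $J(x;\mathbf a')-J(x;\mathbf a)$ is nondecreasing in $x$.*

Supermodularity means that the increase from raising one coordinate is nondecreasing in the other coordinates.

To use this for dependent batches, imagine dealing $cn$ servers into $n$ small queues and giving each queue one member of every batch. No small queue ever sees the dependence. The pooled system does not keep its servers in fixed teams, however, so we must deal again after every batch. The next lemma shows how to do this at no cost.

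**Lemma 1.** *Let $v:\mathbb R^c\to\mathbb R$ be symmetric and supermodular. Divide $cn$ numbers into $c$ groups of size $n$, and draw $Y_k$ uniformly from group $k$, independently. Then $\mathrm Ev(Y_1,\dots,Y_c)$ is smallest when the groups are consecutive blocks of the sorted numbers.*

### 4.2. The Worst Dependence within Batches

We can now state the first main result.

**Theorem 1.** *Let independent batches of at most $n$ customers satisfy (2), and let both the batch queue and the $c$-server reference queue start empty. For every cost,*
$$\mathrm E\sum_{i\le N}\sum_{j\le B_i}\varphi(W_{ij})\ \le\ n\,\mathrm E\sum_{\ell}\varphi\big(W^{\rm ref}_\ell\big), \tag{3}$$
*where the sums run over the waits in the two queues, in each of the following cases:*

*(i) there are at least $cn+n-1$ servers, under FCFS or simultaneous start;*

*(ii) there are $cn$ servers under the distinct-server rule, every $B_i=n$, and every $S_{ij}$ has distribution $G$.*

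The reference queue receives $1/n$ as many customers on average, so (3) compares costs per customer. The bound is sharp in the following sense.

**Proposition 2.** *(a) Suppose that each batch is either empty or consists of $n$ customers with one common service time. Then (3) holds with equality under FCFS with $cn$ servers, under simultaneous start with $cn+n-1$ servers, and in case (ii).*

*(b) Under simultaneous start, Theorem 1 fails with fewer than $cn+n-1$ servers.*

For FCFS this determines the robust staffing level to within one batch.

**Corollary 1.** *Consider all inputs of i.i.d. batches at Poisson epochs with customer rate $\Lambda$, batch size at most $n$ and typical service distribution $G$. Let $W_c$ be the stationary wait in the $M/G/c$ queue with arrival rate $\Lambda/n$. With at least $cn+n-1$ FCFS servers, every such input satisfies $W\le_{\rm icx}W_c$.*

*Suppose that $c^*$ is the least $c\ge1$ with $\mathrm E\varphi(W_c)\le\epsilon$. Then the least number $m^*$ of FCFS servers that gives $\mathrm E\varphi(W)\le\epsilon$ for every such input satisfies*
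$$n(c^*-1)<m^*<n(c^*+1). \tag{4}$$

## 5. Staffing for Bursts: Ordering the Arrival Patterns

We now return to i.i.d. service times, fix any number of FCFS servers, and vary the timing of arrivals.

Compression does not always increase waiting. Suppose that one server with service time $1/3$ receives a burst of shape $(0,1)$ at every integer time. The mean wait is $1/6$, and compressing the shape to $(0,1/2)$ reduces it to zero. Our second main result says that this cannot happen with Poisson epochs.

**Theorem 2.** *Let service times be i.i.d. and independent of the arrivals. Let $d$ and $d'$ be random shapes of common size $B$, with $d'$ almost surely a compression of $d$. Give each burst an independent copy of the relevant shape.*

*(i) Suppose that $B$ is bounded and $d_B\le D$ for some $D>0$. Let $\lambda(\cdot)$ be a bounded measurable rate with bounded support, and put $\bar\lambda(t)=\sup_{t-D\le s\le t}\lambda(s)$. Starting empty, the expected total cost with shape $d$ and Poisson epochs of rate $\lambda(\cdot)$ is at most that with shape $d'$ and Poisson epochs of rate $\bar\lambda(\cdot)$.*

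*(ii) Suppose only that $\mathrm EB<\infty$, and let both inputs have Poisson epochs of the same constant rate. Then their stationary waits satisfy $W^{d}\le_{\rm icx}W^{d'}$.*

This places every burst pattern between two familiar queues.

**Corollary 2.** *In the setting of Theorem 2(ii), let $W^{\rm batch}$ be the wait when all lags are zero, and let $W^{\rm single}$ be the wait under individual Poisson arrivals of rate $\Lambda$. Then*
$$W^{\rm single}\le_{\rm icx}W^d\le_{\rm icx}W^{\rm batch},\qquad \mathrm EW^{\rm batch}\le \mathrm EW^d+\frac{\mathrm E\sum_j d_j}{\mathrm EB}. \tag{5}$$
*For batches of constant size at Poisson epochs with $\Lambda$ fixed, the wait increases with the batch size in the order $\le_{\rm icx}$.*

The batch model is thus conservative, and it overstates the mean wait by at most the average lag of a customer.

For example, a linear Hawkes process with excitation kernel $\gamma k(\gamma t)$, where $k\ge0$ and $\int k<1$, is a Poisson process of bursts (Hawkes and Oakes 1974). Raising $\gamma$ shrinks all lags by a common factor. Waiting therefore increases with the speed of excitation, for every service distribution and number of servers. The same holds for the two burst models of Daw et al. (2019) at Poisson epochs, as their rates are scaled up.

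## 6. Contrasting the Best and Worst Cases

Theorem 1 gives the pessimistic extreme of dependence. The storage process gives the optimistic one. With capacity $\kappa$, this process is the locally bounded solution of
$$\psi_t=\sum_{a_i\le t}np_i\big(1-G(t-a_i)\big)+\int_{[0,\infty)}(\psi_{t-s}-\kappa)^+\,dG(s), \tag{6}$$
with $\psi_t=0$ for $t<a_1$ (Reed 2009, Daw et al. 2019).

**Proposition 3.** *Let independent batches of at most $n$ customers satisfy (2) and be served from empty by $m$ FCFS servers. Put $\kappa=m+n-1$. The expected number waiting at time $t$ is at least $(\psi_t-\kappa)^+$.*

So no form of dependence improves on the storage process by more than one batch of servers. The pessimistic extreme is explicit when $G$ is exponential with rate $\mu$. Take Poisson epochs, put $\rho=\Lambda/(n\mu)<c$ and $\gamma=\mu(c-\rho)$, and let $C(c,\rho)$ be Erlang's delay probability. Since $\mathrm P(W_c>w)=C(c,\rho)e^{-\gamma w}$, Corollary 1 shows that $cn+n-1$ servers guarantee
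$$\mathrm EW\le \frac{C(c,\rho)}{\gamma},\qquad \mathrm P(W>w)\le C(c,\rho)\,e^{1-\gamma w}\quad(w\ge1/\gamma), \tag{7}$$
whatever the dependence within batches. The second inequality follows from $\mathbf 1\{W>w\}\le\gamma(W-w+1/\gamma)^+$.

When batches are frequent, the gap in (4) is negligible compared with the safety staffing. Keep $G$ exponential, and consider the target $\mathrm EW\le\omega/(\mu\sqrt\rho)$ for a fixed $\omega>0$. Halfin and Whitt (1981) show that if $\rho\to\infty$ and $(c-\rho)/\sqrt\rho\to\beta>0$, then
$$C(c,\rho)\to\alpha(\beta)=\big[1+\beta\Phi(\beta)/\Phi'(\beta)\big]^{-1},$$
where $\Phi$ is the standard normal distribution function. Let $\beta$ solve $\alpha(\beta)/\beta=\omega$. Then (4) gives
$$m^*=n\rho+\beta n\sqrt\rho+o(n\sqrt\rho)\qquad\text{as }\rho\to\infty,$$
uniformly in $n$. Safety staffing that is linear in the batch size and square root in the batch rate therefore survives arbitrary dependence, and $\beta$ is its exact worst-case coefficient.

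## 7. Discussion and Conclusion

For convex waiting targets, the standard batch model is cautious about timing and optimistic about dependence. With Poisson epochs and i.i.d. service, a manager who ignores the spacing inside bursts will not understaff. A manager who does not know the dependence inside batches can staff from an ordinary single-arrival queue, and will be within one batch of the robust optimum at $nc^*$ servers and safe at $n(c^*+1)-1$.

Three questions remain open. We do not know whether the $n-1$ spare servers are needed under FCFS when each batch is served in random order. We treat dependence and spacing separately, not together. Finally, our comparisons do not order the exceedance probability used by Daw et al. (2019), although they give service-level guarantees such as (7).

# Appendix

Appendix A proves Proposition 1. Appendices B and C prove the results on dependence and on bursts, and Appendix D contains the supporting results.

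Every cost has the form $\varphi(z)=\int(z-w)^+\,\pi(dw)$ for a measure $\pi$ on $[0,\infty)$. It therefore suffices to prove each comparison for
$$\varphi(z)=(z-w)^+,\qquad w\ge0,$$
which we assume from now on. All finite-horizon expectations with bounded group sizes are then finite. For costs with infinite expectation, Proposition 1 is read with its differences rearranged as sums.

## A. Proofs for the Queue with Independent Service

### A.1. A Queue with Removals

Consider an FCFS queue with $c-1\ge0$ servers, initial state $y$, arrivals $\mathbf a$ and i.i.d. service times. At each of the fixed times $t_1\le\dots\le t_k$, we remove one waiting customer if there is one. In that case the removal *succeeds*. At a single instant, arrivals precede removals, and removals precede service starts. Let $P(t_1,\dots,t_k;y,\mathbf a)$ be the probability that all $k$ removals succeed.

**Lemma 2.** *This probability is the same for every removal rule that does not inspect the service times of waiting customers. It is nondecreasing in $y$ and under the insertion of arrivals.*

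*Proof.* Under any such rule, the service times taken in order of entry into service are i.i.d. with distribution $G$. The number waiting is determined by this sequence, together with $y$, $\mathbf a$ and the removal times. This proves the first claim.

Now always remove the latest waiting customer. Define $e_i$ recursively as the latest customer to arrive by $t_i$ other than $e_1,\dots,e_{i-1}$. If some $e_i$ does not exist, then $P=0$ and there is nothing to prove. Otherwise the customers $e_i$ are deterministic. Under FCFS, the waiting customers are the latest among those who have arrived and have not been removed. Hence all removals succeed exactly when each $e_i$ is still waiting at $t_i$.

Run the ordinary queue with $e_1,\dots,e_k$ deleted. Let $o_i$ be the start time that (1) would offer to $e_i$ after the remaining customers ahead of it, with $o_i=\infty$ if $c=1$. Removed customers use no service. Induction in order of arrival therefore shows that each $e_i$ is waiting at $t_i$ exactly on the event
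$$\{o_i\ge t_i\text{ for all }i\}. \tag{8}$$

Take $y'\ge y$ and $\mathbf a'\supseteq\mathbf a$, and let the original customers keep their service times. In this larger system, use the rule that removes the same customer $e_i$ at $t_i$ if it is waiting, and otherwise removes any waiting customer. By (M), the offered start times satisfy $o_i'\ge o_i$. So all removals succeed in the larger system on the event (8). The first claim completes the proof. ∎

### A.2. Proof of Proposition 1

*Proof.* Symmetry is clear, and monotonicity follows from (M). Write $x=(u,y)$. The *run* of the first server consists of the customers it serves from time $u$ until it first idles.

Fix the service times. By (1), every start time is continuous and piecewise linear in $u$. It equals a sum of service times plus one of $u$, a coordinate of $y$, or an arrival time. For all but finitely many $u$, no value of the first kind coincides with a value of the other kinds or with any $a_j+w$. At such $u$, a start time has slope one if its customer is in the run and slope zero otherwise.

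Let $R(u)$ be the number of customers in the run who wait longer than $w$. Fubini's theorem gives
$$J((u',y);\mathbf a)-J((u,y);\mathbf a)=\int_u^{u'}\mathrm ER(s)\,ds,\qquad u\le u'. \tag{9}$$
It also shows that, for almost every $s$, the coincidences just described have probability zero.

Fix such an $s$. A customer's server is chosen without inspecting its service time. We may therefore draw the service times in the run from a separate i.i.d. sequence $S'_1,S'_2,\dots$ without changing the law of the queue. Condition on this sequence and put $t_k=s+S'_1+\dots+S'_{k-1}$. While its run lasts, the first server acts on the other $c-1$ servers by removing the earliest waiting customer at $t_1,t_2,\dots$.

The run has a $k$th customer who waits longer than $w$ exactly when the first $k$ removals succeed and the last customer removed arrived before $t_k-w$. Under FCFS, later arrivals do not affect earlier ones. So this event says that the first $k$ removals succeed when only the arrivals before $t_k-w$ are kept. Hence
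$$\mathrm ER(s)=\sum_{k\ge1}\mathrm E\,P\big(t_1,\dots,t_k;\,y,\,\mathbf a\cap(-\infty,t_k-w)\big).$$
By Lemma 2, the right side is nondecreasing in $y$ and in $\mathbf a$. So is the increment (9). Together with symmetry, this proves (a) and (b). ∎

## B. Proofs for Dependent Batches

### B.1. Proof of Lemma 1

*Proof.* Choose two groups and average over the draws from all the others. This leaves a symmetric supermodular function $g$ of two variables. Sort the numbers in the two groups as $z_1\le\dots\le z_{2n}$, and write $g_{ij}=g(z_i,z_j)$. Let $\varepsilon_i=\pm1$ record the group of $z_i$. The expectation to be minimized is
$$\frac1{4n^2}\sum_{i,j}(1-\varepsilon_i\varepsilon_j)g_{ij}.$$
Put $E_k=\varepsilon_1+\dots+\varepsilon_k$. Since $E_{2n}=0$, summation by parts in both indices gives
$$\sum_{i,j}\varepsilon_i\varepsilon_jg_{ij}=\sum_{k,l<2n}E_kE_l\,\big(g_{k+1,l+1}-g_{k+1,l}-g_{k,l+1}+g_{kl}\big).$$
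The mixed differences are nonnegative, and $|E_k|\le k\wedge(2n-k)$. When one group holds the $n$ smallest numbers, all these bounds are attained with a common sign. That division therefore minimizes the expectation.

Now give the $cn$ numbers distinct ranks. Repeatedly re-divide a pair of groups $k<l$, giving the lower half to group $k$. No step increases the expectation. Each step that changes the division strictly increases $\sum_k k\cdot(\text{sum of the ranks in group }k)$. The procedure therefore stops, and it can stop only at the consecutive blocks. ∎

### B.2. Proof of Theorem 1

*Proof.* **Step 1: a dominating schedule.** Consider case (i). We track a multiset $z$ of $cn$ times, all initially equal to $a_1$. For batch $i$, set
$$\tau_i=a_i\vee\min z.$$
Then add the times $\tau_i+S_{ij}$, $j\le B_i$, to $z$ and keep only the $cn$ largest. The times $\tau_i$ are nondecreasing, and $\tau_i$ depends only on earlier batches.

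We claim that every member of batch $i$ starts by $\tau_i$ in the actual queue. Suppose that this holds for all earlier batches. Then each earlier customer $(l,j)$ finishes by $\tau_l+S_{lj}$. By the construction of $z$, at most $cn-1$ of these times exceed $\tau_i$. So at least $n$ servers are free of earlier customers by time $\tau_i$. This proves the claim under both disciplines. It remains to bound $\mathrm E\sum_iB_i\varphi(\tau_i-a_i)$.

**Step 2: the potential.** Let $v_i(x)$ be the expected cost of the reference queue over epochs $i,\dots,N$, starting from state $x$, and let $v_{N+1}=0$. Each $v_i$ is an average of functions $J(\cdot\,;\mathbf a)$. By Proposition 1(a), it is symmetric, nondecreasing and supermodular.

Divide $z$ into $c$ consecutive blocks of size $n$. Let $\xi_1\le\dots\le\xi_n$ be the lowest block. Let $Y$ consist of one independent uniform draw from each of the other blocks. Define
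$$U_i(z)=\sum_{k=1}^n\mathrm E_Y\,v_i(\xi_k,Y).$$
At the initial state, $U_1$ equals the right side of (3).

Condition on the batches before $i$, so that $z$ is fixed, and put
$$f(u)=\mathrm E_Y\,v_{i+1}(u,Y),\qquad h(u)=\varphi\big((u\vee a_i)-a_i\big)+\int f\big((u\vee a_i)+s\big)\,dG(s)-f(u).$$
For $u\le\xi_n$, the number $u$ is a smallest coordinate of $(u,Y)$. Then $h(u)$ is the expected additional cost of a customer at $a_i$ in the reference queue started from $(u,Y)$. By Proposition 1(b), $h$ is nondecreasing on $(-\infty,\xi_n]$. Conditioning on whether that customer arrives also gives
$$U_i(z)=\sum_{k=1}^n\big[f(\xi_k)+p_i\,h(\xi_k)\big]. \tag{10}$$

**Step 3: one batch.** Let $z'$ be the multiset after batch $i$. Pool the lowest block with the $B_i$ new times, and let $\xi'_1,\dots,\xi'_n$ be the $n$ largest numbers in this pool. Since $B_i\le n$, each of the $B_i$ discarded numbers is at most $\xi_n$. So $z'$ consists of the $\xi_k'$ and the old upper blocks. Every discarded number is also at least $\xi_1$. Lemma 1 and the monotonicity of $f$ now give
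$$U_{i+1}(z')\le\sum_kf(\xi'_k)\le\sum_kf(\xi_k)+\sum_{j\le B_i}\big[f(\tau_i+S_{ij})-f(\xi_1)\big].$$

The last sum is additive over the members of the batch, so its expectation is determined by (2), whatever their dependence. Since $\tau_i=\xi_1\vee a_i$,
$$\mathrm E\big[B_i\varphi(\tau_i-a_i)+U_{i+1}(z')\,\big|\,z\big]\le\sum_kf(\xi_k)+np_i\,h(\xi_1)\le U_i(z).$$
The last inequality uses (10) and $h(\xi_1)\le h(\xi_k)$. Taking expectations and summing over $i$ proves case (i).

**Step 4: distinct servers.** In case (ii), let $z$ be the actual state of the $cn$ servers. Member $k$ starts at $\xi_k\vee a_i$, and $\xi_k$ is replaced by $\xi_k'=(\xi_k\vee a_i)+S_{ik}$. Lemma 1 again gives $U_{i+1}(z')\le\sum_kf(\xi_k')$. The conditional expectation of the batch's cost plus $U_{i+1}(z')$ is therefore at most $\sum_k[f(\xi_k)+h(\xi_k)]$. This equals $U_i(z)$ because $p_i=1$. Summing over $i$ completes the proof. ∎

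### B.3. Proof of Proposition 2

*Proof.* (a) Under FCFS or the distinct-server rule with $cn$ servers, induction shows that the state after each batch consists of $n$ copies of the state of the reference queue. All members of a batch start together. Under simultaneous start with $cn+n-1$ servers, a full batch can start exactly when fewer than $c$ full batches are in service. This is again the reference queue.

(b) With fewer than $n$ servers a full batch never starts, so suppose that there are $m$ servers with $n\le m\le cn+n-2$. Place $N$ batches at time zero. Let each contain one customer with service time one and $n-1$ customers with service time zero. At most $m-n+1\le cn-1$ unit services can be in progress at once. So the total wait is at least
$$n\sum_{i\le N}\Big\lfloor\frac{i-1}{cn-1}\Big\rfloor\sim\frac{nN^2}{2(cn-1)}.$$
Here $G$ has mean $1/n$. The $i$th reference customer waits at most $1/c$ times the sum of the earlier service times, which has mean $(i-1)/(cn)$. For $\varphi(z)=z$, the right side of (3) is thus at most $nN^2/(2cn)$. So (3) fails for large $N$. ∎

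### B.4. Passage to Steady State and Proof of Corollary 1

For i.i.d. batches or bursts at Poisson epochs, let $\Psi(L)$ be the expected total FCFS cost when only the groups with epochs in $[0,L]$ are present.

**Lemma 3.** *As $L\to\infty$, $\Psi(L)/L\to\Lambda\,\mathrm E\varphi(W)$. If the input is an increasing union of inputs of the same type, their cost rates $\Lambda\,\mathrm E\varphi(W)$ increase to its cost rate.*

*Proof.* Add a group at time zero. Let $b(s,s')$ be the expected cost of its members when the other groups are restricted to epochs in $[-s,s']$. The Mecke formula gives $\Psi(L)=\lambda\int_0^Lb(t,L-t)\,dt$. By (M) and monotone convergence, $b(s,s')$ increases to $\mathrm EB\cdot\mathrm E\varphi(W)$ as $s,s'\to\infty$. This proves the first claim. The second also follows from monotone convergence, because every finite set of customers is eventually included. ∎

*Proof of Corollary 1.* Apply Theorem 1 conditionally on the epochs in $[0,L]$. The reference arrivals are Poisson with rate $\Lambda/n$, so Lemma 3 gives $W\le_{\rm icx}W_c$. Hence $m^*\le n(c^*+1)-1$.

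For the lower bound, we may assume that $c^*\ge2$. By Proposition 2(a) and Lemma 3, full batches with identical service times have the wait $W_{c^*-1}$ on $n(c^*-1)$ servers. They miss the target, and by (M) they also miss it with fewer servers. ∎

## C. Proofs for Bursts

Write $J(\mathbf a)$ for the expected total cost from an empty system, and use $+$ for the union of multisets. Fix a finite multiset $\eta$ of background arrivals. The marginal cost of a burst is
$$\Delta(t,d)=J\big(\eta+\{t+d_1,\dots,t+d_B\}\big)-J(\eta).$$
By (M), it is nonnegative and does not decrease when customers are added to the burst.

### C.1. Compressing One Burst

**Lemma 4.** *Let $H$ and $T$ be finite multisets, with all points of $H$ at most $\tau$ and all points of $T$ at least $\tau$. Then $J(\eta+H+T)-J(\eta+H)$ does not decrease if points of $H$ are moved later or points are added to $H$, provided that all points of $H$ remain at most $\tau$.*

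*Proof.* Service times are i.i.d., so ties between arrivals may be ordered as we like. First process $H$ and the points of $\eta$ up to time $\tau$. Let $X$ be the resulting sorted state, and let $\eta^+$ be the rest of $\eta$. The difference in the lemma equals
$$\mathrm E\big[J(X;\eta^++T)-J(X;\eta^+)\big].$$
Moving points of $H$ later increases the sorted list of processed arrival times. If service times are assigned by position in that list, then $X$ increases by (M). Adding points also increases $X$ by (M), if the existing customers keep their service times. Proposition 1(b) completes the proof. ∎

**Lemma 5.** *If $d'$ is a compression of $d$, then for all $\alpha\le\beta$,*
$$\int_\alpha^\beta\Delta(t,d)\,dt\le\int_\alpha^{\beta+d_B-d'_B}\Delta(t,d')\,dt.$$

*Proof.* By iteration, it suffices to shorten the single gap between members $k$ and $k+1$, by an amount $\delta$. Let $\hat d=(d_1,\dots,d_k)$. A burst of shape $d'$ at $t+\delta$ is obtained from a burst of shape $d$ at $t$ by moving its first $k$ members later by $\delta$. They do not pass the remaining members. Lemma 4 therefore gives
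$$\Delta(t,d)-\Delta(t,\hat d)\le\Delta(t+\delta,d')-\Delta(t+\delta,\hat d).$$
Integrate over $[\alpha,\beta]$. The terms in $\hat d$ telescope, leaving
$$\int_\alpha^\beta\Delta(t,d)\,dt\le\int_{\alpha+\delta}^{\beta+\delta}\Delta(t,d')\,dt+\int_\alpha^{\alpha+\delta}\Delta(t,\hat d)\,dt-\int_\beta^{\beta+\delta}\Delta(t,\hat d)\,dt.$$
The result follows because $0\le\Delta(t,\hat d)\le\Delta(t,d')$. ∎

### C.2. Proof of Theorem 2

We first pass from one burst to a Poisson process of bursts.

**Lemma 6.** *Let $\nu_0$ and $\nu_1$ be finite measures on pairs $(t,d)$, with bounded burst sizes. Suppose that $\int\Delta\,d\nu_0\le\int\Delta\,d\nu_1$ for every background $\eta$. Then the expected total cost of a Poisson process of bursts with intensity $\nu_0$ is at most that with intensity $\nu_1$.*

*Proof.* Put $\nu_\theta=(1-\theta)\nu_0+\theta\nu_1$, with total mass $|\nu_\theta|$. Identify each burst $\zeta$ with its multiset of arrivals. The expected cost under $\nu_\theta$ is
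$$e^{-|\nu_\theta|}\sum_{k\ge0}\frac1{k!}\int J(\zeta_1+\dots+\zeta_k)\,\nu_\theta(d\zeta_1)\cdots\nu_\theta(d\zeta_k).$$
No customer waits longer than the sum of all service times, so the integrand is at most a constant times $k^2$. We may therefore differentiate term by term. The derivative is $\mathrm E\int\Delta\,d(\nu_1-\nu_0)$, where the background consists of Poisson bursts with intensity $\nu_\theta$. This is nonnegative by assumption. ∎

*Proof of Theorem 2.* (i) For $y>0$, let $A=\{t:\lambda(t)>y\}$. Then $\bar A=\{t:\bar\lambda(t)>y\}$ is the union of the intervals $[t,t+D]$ with $t\in A$. It is therefore a finite union of disjoint intervals of length at least $D$. If one of its components has endpoints $\alpha$ and $\beta+D$, then the points of $A$ in that component lie in $[\alpha,\beta]$. Lemma 5 and $\Delta\ge0$ give
$$\int_A\Delta(t,d)\,dt\le\int_{\bar A}\Delta(t,d')\,dt.$$
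Integrating over $y$ and averaging over $(d,d')$ verifies the hypothesis of Lemma 6.

(ii) In both inputs, keep only the bursts whose pair $(d,d')$ has $B\le D$ and $d_B\le D$. Part (i), with a constant rate on $[0,L]$, gives $\Psi^d(L)\le\Psi^{d'}(L+D)$ for these truncated inputs. Divide by $L$, let $L\to\infty$, and then let $D\to\infty$. Lemma 3 gives $\Lambda\,\mathrm E\varphi(W^d)\le\Lambda\,\mathrm E\varphi(W^{d'})$. ∎

### C.3. Proof of Corollary 2

*Proof.* The comparison with batches is Theorem 2(ii).

For the lower bound, let $\Delta_b(t)$ be the marginal cost of $b$ simultaneous customers at time $t$. Adding the members of a burst in time order and applying Lemma 4 gives $\Delta(t,d)\ge\sum_j\Delta_1(t+d_j)$. If $d_B\le D\le L$, it follows that
$$\int_0^L\Delta(t,d)\,dt\ge B\int_D^L\Delta_1(t)\,dt.$$
Truncate as in the proof of Theorem 2(ii), and apply Lemmas 6 and 3. The rates of the single-arrival inputs increase to $\Lambda$ as $D\to\infty$, so these inputs can be realized as nested thinnings of one Poisson process. This gives $W^{\rm single}\le_{\rm icx}W^d$.

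Lemma 4 also shows that $\Delta_b(t)$ is convex in $b$. Since $\Delta_0=0$, the ratio $\Delta_b(t)/b$ is nondecreasing. Lemmas 6 and 3, applied to batches of size $b$ at rate $\Lambda/b$, give the monotonicity in the batch size.

Finally, setting all lags to zero makes the sorted arrival times earlier. Assign service times by position in the sorted list. By (M), no start time increases, so the total wait increases by at most the sum of the lags. Lemma 3 gives the last inequality in (5). ∎

## D. Proof of Proposition 3

*Proof.* Let $\sigma_i$ be the start time offered to the first member of batch $i$. It depends only on earlier batches. Define
$$A(t)=\sum_{a_i\le t}np_i,\qquad K(t)=\sum_inp_i\,\mathrm P(\sigma_i\le t),\qquad r=A-K,$$
and write $G*K(t)=\int K(t-s)\,dG(s)$. The function $r$ is nonnegative, and $r(t)$ is at most the expected number waiting at time $t$.

By (2), $K(t)-G*K(t)$ is the expected number of customers with $\sigma_i\le t<\sigma_i+S_{ij}$. None of these customers has left by time $t$. At most $m$ are in service. Under FCFS, the rest belong to a single partly started batch, so there are at most $n-1$ of them. Hence $K-G*K\le\kappa$, which gives
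$$r\ge(A-G*A+G*r-\kappa)^+.$$
By (6), the function $q=(\psi-\kappa)^+$ satisfies the same relation with equality. So $e=(q-r)^+$ satisfies $e\le G*e$. It is locally bounded and vanishes before $a_1$. Iteration gives
$$e(t)\le G^{*k}\big([0,t-a_1]\big)\sup_{s\le t}e(s).$$
The right side tends to zero as $k\to\infty$, because $G$ has positive mean. Thus $r\ge q$. ∎
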